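# The Worst-Case Number of Inner Iterations in Parabolic Control Problems with a Time-Independent Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of recovering a time-independent control from the terminal state of a linear parabolic equation, discretized by $k$ backward Euler steps. The cost is the number of products with the spatial operator, in exact arithmetic. We take the worst case over symmetric positive semidefinite operators of scaled norm at most $N$, $N\ge k$, accessible only through such products. Let the scaled reduced Hessian have its spectrum in $[\sigma,\kappa\sigma]$. If the whole terminal state is observed, the optimal cost of accuracy $\epsilon$ is, up to absolute constants,
$$\sqrt N\,\min\{\kappa^{1/2},\sigma^{-1/4},N^{1/2}\}\,\log(1/\epsilon).$$
If the observation is partial and only $\sigma$ is prescribed, it is $\sqrt N\sigma^{-1/2}\log(1/\epsilon)$. The lower bounds require $N$, $\kappa$, $1/\sigma$ and $1/\epsilon$ to exceed an absolute constant. They hold for randomized methods, even when exact shifted solves are offered at the price of $\sqrt N$ products.

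## 1. Introduction.

Control problems governed by partial differential equations are often solved by two nested iterations. The outer one acts on the reduced Hessian, and the inner one solves the forward and adjoint equations. Du, Haber, Karampataki and Szyld [4] studied this approach for the model problem
$$u_t=\Delta u \ \text{ in }\Omega,\qquad u=m \ \text{ on }\partial\Omega, \tag{1.1}$$
where the time-independent control $m$ is to be recovered from $u(\cdot,T)$. They measured work by the total number of inner iterations, and reported savings of up to one half from relaxing the inner tolerance; see also [15], [17].

We ask how small this total can be made by any method. Let $N$ be $T$ times the norm of the discrete Laplacian, $k$ the number of time steps, and $\kappa$ the condition number of the reduced Hessian. The usual estimates for conjugate gradients (CG) give about $\sqrt\kappa\log(1/\epsilon)$ outer steps. Each has $2k$ inner solves of about $\sqrt{N/k}\log(1/\epsilon)$ iterations, for a total of order
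$$\sqrt{kN\kappa}\,\log^2(1/\epsilon). \tag{1.2}$$
Which of these factors belong to the problem, and which to the method?

We determine the worst-case answer up to absolute constants (Theorems 4.3 and 5.4). The factor $\sqrt k$ and one logarithm can be removed, with no logarithm of a condition number taking their place. With $\sigma$ as in the abstract, the remaining product $\sqrt N\sqrt\kappa$ is necessary for $\kappa\le\min\{\sigma^{-1/2},N\}$, even for all-at-once methods and methods which recycle Krylov subspaces. Beyond this threshold it can be improved, and the cost depends on a *fourth* root of $1/\sigma$. The improvement relies on observing the entire terminal state, as in (1.1), and is lost for partial observations.

For a single positive definite system, the complexity is classical for deterministic methods [8]; for randomized ones see [2], [3]. The closest results for nested problems concern bilevel optimization with a quadratic lower level and a general upper level objective. There, Ji and Liang [5] and Chen, Ji and Zhang [1] obtain a product of inner and outer costs which is optimal for deterministic methods, up to logarithmic factors. Our bound for partial observations is a counterpart for evolution equations, with no logarithmic gap and with randomization allowed. A product bound without extra logarithms is known for affinely constrained minimization [14], and nesting was used to reduce the cost of relaxation in [18]. The preconditioning idea behind the fourth root comes from [10], [16]. We know of no earlier lower bound showing that this root is optimal.

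Section 2 fixes the problem and the cost. Section 3 reduces the problem to the construction of a preconditioner, and section 4 constructs it. The lower bound is proved in section 5. We return to (1.1) in section 6 and conclude in section 7.

## 2. Statement of the problem.

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. For symmetric matrices, $Y\simeq Z$ means $cZ\le Y\le CZ$. We write $\|x\|_H=\|H^{1/2}x\|$, and use the same symbol for the induced matrix norm.

**2.1. The discrete control problem.** Let $A$ be $T$ times the discrete spatial operator. After a scaling of the control, the backward Euler equations read
$$(I+A/k)\,u_i=u_{i-1}+Mm/k,\qquad i=1,\dots,k,\qquad \|M\|\le1 .$$
We take $u_0=0$; another initial state only shifts the data, at the price of one forward solve. Then $u_k=\varphi(A)Mm$, where
$$\varphi(x)=\frac{1-(1+x/k)^{-k}}{x}=\frac1k\sum_{i=1}^k(1+x/k)^{-i}.$$
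Since $(1+x/k)^k\ge1+x$, we have for $x\ge 0$
$$\frac1{1+x}\le\varphi(x)\le\min\{1,1/x\}\le\frac2{1+x}. \tag{2.1}$$

Given data $d$ for $Qu_k$, we minimize
$$\phi(m)=\tfrac12\|Jm-d\|^2+\tfrac\gamma2\|m\|^2,\qquad J=Q\varphi(A)M.$$
The reduced Hessian is $H=J^TJ+\gamma I$, and the minimizer is $m_*=H^{-1}J^Td$. Note that $\|JH^{-1/2}\|\le1$, so $\|m_*\|_H\le\|d\|$. We call $m$ an *$\epsilon$-solution* if
$$\|m-m_*\|_H\le\epsilon\|d\|,\qquad\text{that is,}\qquad \phi(m)-\phi(m_*)\le\epsilon^2\phi(0).$$

**2.2. The cost of a method.** Fix $1\le k\le N$, $\kappa\ge1$, $0<\sigma\le1$ and $0\le\gamma\le\sigma$, and put $\theta=\sigma^{-1/2}$. We consider problems of all dimensions with $A$ symmetric, $0\le A\le NI$ and $\|M\|\le1$. We distinguish two classes, and attach a number $\omega\ge1$ to each.

| class | observation | reduced Hessian | $\omega$ |
|---|---|---|---|
| $\mathcal F$ (full) | $Q=I$ | $\sigma I\le H\le\kappa\sigma I$ | $\min\{\kappa,\theta,N\}^{1/2}$ |
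| $\mathcal P$ (partial) | $\lVert Q\rVert\le1$ | $\sigma I\le H$ | $\theta$ |

A method knows the parameters of the class, together with $M$, $Q$ and $d$. It learns about $A$ only through products $Ay$, with $y$ chosen adaptively. Its *cost* is the number of these products. An unpreconditioned inner CG iteration thus has cost one.

## 3. Inexact forward and adjoint solves.

We repeatedly use a standard property of Chebyshev iteration. If $Y$ is symmetric with spectrum in a known interval $[a,b]$, $a>0$, and $0<\delta\le1/2$, there is a polynomial $\psi$ with
$$(1-\delta)Y^{-1}\le\psi(Y)\le(1+\delta)Y^{-1},\qquad \deg\psi\le C\sqrt{b/a}\,\log(1/\delta). \tag{3.1}$$
Our first lemma replaces all $k$ time steps by one polynomial. The truncation in part (a) follows the treatment of the exponential in [13].

**LEMMA 3.1.** *(a) For every $n\ge1$ there is a polynomial $\psi_n$ of degree at most $8\sqrt N\max\{\sqrt n,n/\sqrt k\}$ with $|\psi_n/\varphi-1|\le e^{-n}$ on $[0,N]$.*

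*(b) For every integer $n\ge k$ there is a polynomial $R$ of degree at most $Cn\sqrt N$ such that $|R|\le e^{-n}$ on $[0,N]$ and $(1-R)\varphi$ is a polynomial of smaller degree.*

*Proof.* (a) Put $y=1-x/N$. The power series of $(1+x/k)^{-k}$ in $y$ has nonnegative coefficients and radius $1+k/N$. Powers of $y$ are nonnegative combinations of the Chebyshev polynomials $T_j$. Hence
$$(1+x/k)^{-k}=\sum_jc_jT_j(y),\qquad c_j\ge0,\qquad \sum_jc_j=1 .$$
Let $n'=\min\{n,k\}$ and $t=\sqrt{n'/N}\in[N^{-1/2},1]$. Since $\cosh t-1\le0.55t^2$, evaluation at $y=\cosh t$ gives
$$\sum_jc_je^{jt}\le2(1-0.55n'/k)^{-k}\le2e^n .$$

Define $\psi_n=\sum_{j\le8n/t}c_j(1-T_j(y))/x$, which has the stated degree. On $[0,N]$ we have $0\le1-T_j(y)\le\min\{2,j^2x/N\}$, and so
$$(1+x)\frac{1-T_j(y)}x\le2+(jt)^2\le3e^{jt/2}.$$
By (2.1),
$$0\le1-\psi_n/\varphi\le3\sum_{jt>8n}c_je^{jt/2}\le6e^{-3n}\le e^{-n}.$$

(b) Take a scaled Chebyshev polynomial $R_1$ of degree at most $C\sqrt N$ with $R_1(-k)=1$ and $|R_1|\le1/16$ on $[0,N]$. Set
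$$R=\sum_{i<n}\binom{2n}{i}(1-R_1)^iR_1^{2n-i}.$$
Then $|R|\le(17/64)^n\le e^{-n}$ on $[0,N]$. By the binomial theorem, $1-R$ is divisible by $(1-R_1)^n$, hence by the denominator $(1+x/k)^k$ of $\varphi$. □

We next show that it suffices to solve systems with $H$ to a fixed accuracy.

**LEMMA 3.2.** *Suppose that we can apply, at cost $W$, either a matrix $P_0$ with $\|I-P_0H\|_H\le1/8$, or a symmetric matrix $P'\simeq H^{-1}$. Then, for $0<\epsilon\le1/2$, an $\epsilon$-solution can be computed at cost $C(W+\omega\sqrt N)\log(1/\epsilon)$.*

*Proof.* The norm of $\varphi(A)MH^{-1/2}$ is at most $1$ in $\mathcal F$ and at most $\theta$ in $\mathcal P$. Thus, for any function $g$,
$$\|Qg(A)\varphi(A)MH^{-1/2}\|\le\omega\max_{[0,N]}|g|. \tag{3.2}$$
Let $J_n=Q\psi_{n+\log\omega}(A)M$ and $H_n=J_n^TJ_n+\gamma I$. Then
$$\|(J_n-J)H^{-1/2}\|\le e^{-n},\qquad \|H^{-1}(H_n-H)\|_H\le3e^{-n}.$$
For $1\le n\le54k$, products with $J_n$, $J_n^T$ and $H_n$ cost at most $C\sqrt N(\sqrt n+\omega)$. If $P'$ is given, a fixed number of damped Richardson steps for $H_5$, preconditioned by $P'$, provides $P_0$. We may therefore assume that $P_0$ is given.

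Consider the Newton–Schulz recursion $P_{i+1}=2P_i-P_iH_{n_i}P_i$ with $n_i=6\cdot2^i$. We have
$$I-P_{i+1}H=(I-P_iH)^2+P_i(H_{n_i}-H)P_iH .$$
So $e_i=\|I-P_iH\|_H$ satisfies $e_{i+1}\le e_i^2+4e^{-n_i}$ whenever $e_i\le 1/8$. By induction, $e_i\le\frac12 4^{-2^i}$. While $n_i\le54k$, the costs satisfy $W_{i+1}\le2W_i+C\sqrt N(2^{i/2}+\omega)$. Hence for $1\le n\le9k$ we obtain a matrix $P$ with
$$\|I-PH\|_H\le e^{-n},\quad\text{at cost } Cn(W+\omega\sqrt N). \tag{3.3}$$

If $n=\log(3/\epsilon)\le9k$, take $m=PJ_n^Td$. Then $m-m_*=(PH-I)m_*+P(J_n-J)^Td$, whose $H$-norm is at most $3e^{-n}\|d\|=\epsilon\|d\|$.

Otherwise let $\rho=e^{-3k}\le1/20$. Take $P$ from (3.3) with $n=9k$, and $R$ from Lemma 3.1(b) with $n=\lceil9k+\log\omega\rceil$. Put $\psi=(1-R)\varphi$. Starting from $m_0=0$, with all vectors of index $-1$ equal to zero, compute
$$\begin{aligned}
y_j&=R(A)y_{j-1}+\psi(A)Mm_j, & w_j&=d-Qy_j,\\
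z_j&=R(A)z_{j-1}+\psi(A)Q^Tw_j,\qquad & m_{j+1}&=m_j+P(M^Tz_j-\gamma m_j).
\end{aligned}$$
Each step costs at most $Ck(W+\omega\sqrt N)$. Since $y_j-\varphi(A)Mm_j=R(A)(y_{j-1}-\varphi(A)Mm_j)$,
$$y_j-\varphi(A)Mm_j=-\sum_{i=0}^jR(A)^{j-i+1}\varphi(A)M(m_i-m_{i-1}). \tag{3.4}$$
The same identity holds with $z,Q^T,w$ in place of $y,M,m$.

Let $\|d\|=1$, and assume $\|m_i-m_*\|_H\le\rho^i$ for $0\le i\le j$, as is the case for $j=0$. Then $\|m_i-m_{i-1}\|_H\le2\rho^{i-1}$. As $|R|\le\rho^3/\omega$, (3.2) and (3.4) give, for $i\le j$,
$$\|Qy_i-Jm_i\|\le2\rho^i\sum_{l\ge1}\rho^{2l}\le3\rho^{i+2}.$$
It follows that $\|w_i-w_{i-1}\|\le3\rho^{i-1}$. The identity for $z_j$ and the transpose of (3.2) now give $\|H^{-1/2}(M^Tz_j-J^Tw_j)\|\le4\rho^{j+2}$. Finally,
$$M^Tz_j-\gamma m_j=H(m_*-m_j)+J^T(Jm_j-Qy_j)+(M^Tz_j-J^Tw_j),$$
so $\|m_{j+1}-m_*\|_H\le\rho^{j+3}+14\rho^{j+2}\le\rho^{j+1}$. Therefore $\lceil\log(1/\epsilon)/(3k)\rceil\le C\log(1/\epsilon)/k$ steps suffice. □

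## 4. Methods of optimal cost.

**4.1. Full observation.** When $Q=I$, a small relative error in $\varphi$ is a small relative error in $H$, however small $\sigma$ may be. In addition, the conditioning can be improved by the feedback $m=v-\theta M^Tu$, which for boundary control resembles a passage to a Robin condition. Adding a multiple of $MM^T$ to the state operator is the idea behind the preconditioners of Pearson and Wathen [10] and Schiela and Ulbrich [16]. For regularized problems, the resulting square root of the condition number goes back to [16].

**LEMMA 4.1.** *In the class $\mathcal F$, a symmetric $P'\simeq H^{-1}$ can be applied at cost $C\omega\sqrt N$.*

*Proof.* We give one construction for each term in the minimum defining $\omega$.

(i) The matrix $\tilde H=M^T\psi_1(A)^2M+\gamma I$ satisfies $\tilde H\simeq H$, and a product with it costs at most $16\sqrt N$. Applying (3.1) to $\tilde H$ with $\delta=1/2$ gives $P'$ at cost $C\sqrt{N\kappa}$.

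(ii) Let $\theta\le2N$. Here we allow $\gamma I$ to be replaced by any symmetric $\Gamma$ with $0\le\Gamma\le\theta^{-2}I$. Put $S=I+A$ and $S_\theta=S+\theta MM^T$; the spectrum of $S_\theta$ lies in $[1,4N]$. Define
$$F=I-\theta M^TS_\theta^{-1}M=(I+\theta M^TS^{-1}M)^{-1},\qquad \hat H=M^TS_\theta^{-2}M+\theta^{-2}I .$$
Given $v$, let $u=S_\theta^{-1}Mv$ and $m=Fv=v-\theta M^Tu$. Then $Su=Mm$, so $\|u\|\le\|Jm\|\le2\|u\|$ by (2.1). Also $\|m\|\le\|v\|$ and $\|v\|_{\hat H}^2=\|u\|^2+\theta^{-2}\|v\|^2$. Consequently
$$\|m\|_H^2\le4\|v\|_{\hat H}^2,\qquad \theta^{-1}\|v\|\le\theta^{-1}\|m\|+\|u\|\le2\|m\|_H .$$
Thus $\hat H/5\le FHF\le4\hat H$, and $H^{-1}\simeq F\hat H^{-1}F$. Moreover,
$$\|u\|^2\le(Su,u)=(v,M^Tu)-\theta\|M^Tu\|^2\le\frac{\|v\|^2}{4\theta},$$
so $\theta^{-2}I\le\hat H\le(1+\theta/4)\theta^{-2}I$.

Replace $S_\theta^{-1}$ in $\hat H$ by the polynomial (3.1) with $\delta=1/2$. This polynomial commutes with $S_\theta$, so the new matrix is $\simeq\hat H$. A second use of (3.1) gives a symmetric $Y\simeq\hat H^{-1}$ at cost $C\sqrt{N\theta}$.

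Let $\tilde F$ be obtained from $F$ by the same replacement with tolerance $\delta$. Then $\|\tilde F-F\|\le\delta$. Since $H\le2I$, for every $x$,
$$\|Y^{1/2}(\tilde F-F)x\|\le C\theta\delta\|x\|\le C\theta\delta\|Y^{1/2}Fx\| .$$
With $\delta=c/\theta$ we obtain $P'=\tilde FY\tilde F\simeq H^{-1}$. The matrix $\tilde F$ is applied only twice, so the cost is $C\sqrt N(\sqrt\theta+\log2\theta)\le C\sqrt{N\theta}$.

(iii) Let $\theta>2N$ and $D=(M^TM+4N^2\gamma I)^{-1/2}$, which exists because $H>0$. Then $\|MD\|\le1$ and $\gamma D^2\le(2N)^{-2}I$, while $DHD\ge(2N)^{-2}I$ by (2.1). Construction (ii) applies to $DHD$, with $2N$ in place of $\theta$. Multiplying the result by $D$ on both sides gives $P'$ at cost $CN$. □

**4.2. Partial observation.** For general $Q$, a fixed relative accuracy in $\varphi$ no longer preserves $H$. Using accuracy $1/\theta$ in every product would add a logarithmic factor. We avoid this by letting the accuracy of step $j$ depend on the largest power of two dividing $j$. The scheme combines extrapolation as in [9], [11] with the idea of evaluating expensive terms less often, as in [6], [7].

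To solve $Hm=f$, we use the augmented system
$$\mathcal Kx=b,\qquad \mathcal K=\begin{bmatrix}\theta^{-1}I&-J\\J^T&\gamma\theta I\end{bmatrix},\qquad b=\begin{bmatrix}0\\ \theta f\end{bmatrix}.$$
Here $(\mathcal Kx,x)\ge0$ and $\|\mathcal K\|\le2$. Let $\mathcal K_l$ be $\mathcal K$ with $\varphi$ replaced by $\psi_{3l+1}$, so that $\|\mathcal K-\mathcal K_l\|\le8^{-l}$. Set $Z_0=\mathcal K_0$ and $Z_l=\mathcal K_l-\mathcal K_{l-1}$. Then $\mathcal K=\sum_lZ_l$ and $\|Z_l\|\le9\cdot8^{-l}$. A product with $Z_l$ costs at most $C(l+1)\sqrt N$.

**Algorithm 1: products of oscillating accuracy**

1. $x_0=\Sigma_0=0$
2. for $j=1,\dots,n$ do
3. $\quad j_l=2^l\lfloor(j-1)/2^l\rfloor$ for $l\ge0$
4. $\quad x_j=\frac1{36}\big(jb-\sum_l\,[Z_l\Sigma_{j_l}+(j-j_l)Z_lx_{j_l}]\big)$
5. $\quad\Sigma_j=\Sigma_{j-1}+x_j$
6. end do
7. return the second block of $\Sigma_n/n$

The terms with $2^l\ge j$ in step 4 vanish. The others are stored and recomputed only when $j_l$ changes.

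**LEMMA 4.2.** *In the class $\mathcal P$, Algorithm 1 with $n=\lceil1152\,\theta\rceil$ returns $P_0f$, where $\|I-P_0H\|_H\le1/8$, at cost $C\theta\sqrt N$.*

*Proof.* The output is linear in $f$. At most $2n2^{-l}$ products with $Z_l$ are needed, so the cost is at most $Cn\sqrt N\sum_l(l+1)2^{-l}\le Cn\sqrt N$.

Put $y_j=(jb-\mathcal K\Sigma_j)/36$, $e_j=x_j-y_j$ and $\Delta_j=x_j-x_{j-1}$. Then $e_0=0$ and
$$e_j=\frac1{36}\sum_lZ_l\sum_{i=j_l+1}^j(x_i-x_{j_l}).$$
The inner sum has norm at most $2^l\sum_{\max\{0,j-2^l\}<i\le j}\|\Delta_i\|$. Write $|e|^2=\sum_{j=1}^n\|e_j\|^2$, and similarly for $\Delta$. Young's inequality for convolutions gives
$$|e|\le\frac1{36}\sum_l9\cdot8^{-l}4^l\,|\Delta|=\frac12|\Delta| .$$

The solution of the augmented system is $x_*=(\theta Jm_f,m_f)$, with $m_f=H^{-1}f$. Since $y_j-y_{j-1}=-\mathcal K(x_j-x_*)/36$,
$$\begin{aligned}\|y_j-x_*\|^2-\|y_{j-1}-x_*\|^2&=2(y_j-y_{j-1},x_j-x_*)+\|e_j\|^2-\|\Delta_j+e_{j-1}\|^2\\&\le\|e_j\|^2-\|\Delta_j+e_{j-1}\|^2 .\end{aligned}$$
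The sum of the right-hand sides is at most $|e|^2-(|\Delta|-|e|)^2\le0$. Hence $\|y_n\|\le2\|x_*\|\le2\sqrt2\,\theta\|m_f\|_H$.

Let $m$ be the output and $(r_1,r_2)=\mathcal K\Sigma_n/n-b=-36y_n/n$. Eliminating the first block gives $Hm-f=r_2/\theta-J^Tr_1$. Therefore
$$\|m-m_f\|_H\le\|r_1\|+\|r_2\|\le\frac{144\,\theta}{n}\|m_f\|_H\le\frac18\|m_f\|_H .\qquad\square$$

Lemmas 3.2, 4.1 and 4.2 together prove our first main result.

**THEOREM 4.3.** *In each of the classes $\mathcal F$ and $\mathcal P$, and for $0<\epsilon\le1/2$, a deterministic method computes an $\epsilon$-solution with at most $C\,\omega\sqrt N\log(1/\epsilon)$ products with $A$.*

## 5. A lower bound for all methods.

We now give the method more power. Besides products, it may request *exact solves* with any matrix
$$\zeta I+A+\zeta'MM^T+\zeta''Q^TQ,\qquad\zeta\ge1,\quad\zeta',\zeta''\ge0, \tag{5.1}$$
with adaptively chosen parameters. These include the backward Euler systems and the systems with $S+\theta MM^T$.

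Let $\Lambda=\sqrt{N/2}$, let $X$ be symmetric with $\|X\|\le\Lambda$, and let $\|v\|=1$. We consider
$$A=\begin{bmatrix}\tau I&\beta X\\ \beta X&X^2\end{bmatrix},\quad M=\begin{bmatrix}\varrho I\\0\end{bmatrix},\quad Q=\begin{bmatrix}\vartheta I&0\\0&I\end{bmatrix},\quad d=\begin{bmatrix}v\\0\end{bmatrix}, \tag{5.2}$$
with the following parameters. The absolute constant $\tau_0\ge2$ is fixed in Lemma 5.1.

| class | $\tau$ | $\beta$ | $\varrho$ | $\vartheta$ |
|---|---|---|---|---|
| $\mathcal F$ | $\min\{\theta,N\}/2$ | $\omega/4$ | $(1+\tau)/\theta$ | $1$ |
| $\mathcal P$ | $\tau_0$ | $1$ | $1$ | $(1+\tau)/\theta$ |

In this section $N$ and $\omega$ exceed a sufficiently large absolute constant. In both cases we then have $\tau_0\le\tau\le N/2$, $\beta^2\le\tau/2$, $\varrho,\vartheta\le1$, and
$$a:=\beta/\vartheta\ge c\,\omega .$$

Let $A(\xi)$ be the $2\times2$ matrix obtained on replacing $X$ by a scalar $\xi$, and define
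$$\begin{bmatrix}f_1\\f_2\end{bmatrix}=(1+\tau)\varphi(A(\xi))e_1,\qquad \chi=f_1^2+f_2^2/\vartheta^2+\gamma\theta^2 .$$
Since $\varrho\vartheta=(1+\tau)/\theta$, we have $H=\sigma\chi(X)$ and $m_*=\theta\,(f_1/\chi)(X)v$. The next lemma shows that $f_1/\chi$ has a pole close to the real axis.

**LEMMA 5.1.** *There are absolute constants $\tau_0\ge 2$ and $0<r\le1/4$ with the following properties. Problem (5.2) belongs to its class, and $\chi\ge f_1^2\ge1$ on $[-\Lambda,\Lambda]$. For complex $|\xi|\le r$, the functions $f_1$ and $\chi$ are analytic, with*
$$|f_1-1|\le0.01,\qquad|\chi|\le3(1+a^2|\xi|^2). \tag{5.3}$$
*Moreover, $\chi(\xi_0)=0$ for some $\xi_0=iy_0$ with $0<y_0<2/a$.*

*Proof.* For $\xi\in[-\Lambda,\Lambda]$, the matrix $A(\xi)$ has nonnegative determinant and trace in $(0,N]$, so $0\le A\le NI$. By (2.1),
$$f_1\ge(1+\tau)\,e_1^T(I+A(\xi))^{-1}e_1\ge1 .$$
Thus $H\ge\sigma I$. Next, $(I+A(\xi))^{-1}e_1=(1+\xi^2,-\beta\xi)^T/\det(I+A(\xi))$, and the determinant is at least $(1+\tau)(1+\xi^2)/2$. In the class $\mathcal F$, (2.1) therefore gives $\chi\le17+4\beta^2\le\kappa$.

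Now let $|\xi|\le r\le1/4$ be complex. The eigenvalues $\lambda_\pm$ of $A(\xi)$ have sum $\tau+\xi^2$ and product $(\tau-\beta^2)\xi^2$. The one of larger modulus satisfies $|\lambda_+|\ge\tau/4$. Hence $|\lambda_-|\le4r^2$ and $|\lambda_+-\tau|\le5r^2$. Both avoid the pole $-k$ of $\varphi$, which proves analyticity.

The two formulas for $\varphi$, together with $|1+\lambda_+/k|^k\ge1+\operatorname{Re}\lambda_+$, give uniformly in $k$
$$\varphi(\lambda_-)=1+O(r^2),\qquad(1+\tau)\varphi(\lambda_+)=1+O(1/\tau).$$
So the divided difference $\delta=\varphi[\lambda_+,\lambda_-]$ satisfies $(1+\tau)\delta=-1+O(r^2+1/\tau)$. From $\varphi(A(\xi))=\varphi(\lambda_+)I+\delta\,(A(\xi)-\lambda_+I)$ we obtain, for $r$ small and $\tau_0$ large,
$$|f_1-1|\le0.01,\qquad|f_2+\beta\xi|\le0.01\beta|\xi| .$$
Therefore
$$|\chi-(1+\gamma\theta^2+a^2\xi^2)|\le0.03(1+a^2|\xi|^2),$$
which implies (5.3), because $\gamma\theta^2\le1$.

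Finally, $f_1$ is even and $f_2$ is odd, so $\chi$ is real on the imaginary axis. For large $\omega$ we have $2/a<r$, and $\chi(0)>0>\chi(2i/a)$. This gives $\xi_0$. □

Let $\mathcal R_{p,s}$ be the set of real rational functions
$$\pi=U/V,\qquad V=\prod_{i=1}^s(1+c_i\xi^2),\quad0\le c_i\le1,\qquad\deg U\le2p+2s .$$
For a probability measure $\nu$ on $[-\Lambda,\Lambda]$, put
$$\mathcal E_\nu(\pi)=\int\frac{|f_1-\chi\pi|^2}{\chi}\,d\nu .$$
If $\nu$ is the spectral measure of $X$ and $v$, this is the squared $H$-norm error of $m=\theta\pi(X)v$. For the facts on harmonic measure used next, see [12, Chapter 4].

**LEMMA 5.2.** *There are absolute constants $c_1,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $p/\Lambda+s\le c_1a\log(1/\epsilon)$, then some finitely supported probability measure $\nu'$ on $[-\Lambda,\Lambda]$ satisfies $\mathcal E_{\nu'}(\pi)\ge8\epsilon^2$ for all $\pi\in\mathcal R_{p,s}$.*

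*Proof.* Let $\mathcal O$ be the Riemann sphere minus $[-\Lambda,\Lambda]$, and let $\nu$ be its harmonic measure at $\xi_0$. Suppose that $\mathcal E_\nu(\pi)\le9\epsilon^2$ for some $\pi\in\mathcal R_{p,s}$, where $54\epsilon^2\le1$. On the interval, $|\pi|\le1+|f_1-\chi\pi|/\sqrt\chi$, so $\int|\pi|\,d\nu\le2$.

We first bound $\pi$ in the upper half-disc $\mathcal D$ of radius $r$. Let $w$ and $w_1$ be harmonic in $\mathcal O$, with boundary values $\log(1+|\pi|)$ and $\log(1+\xi^2)$. Then $w\ge0$ and $w(\xi_0)\le2$. If $\mathcal G$ is the Green function of $\mathcal O$ with pole at infinity, the maximum principle gives
$$\log|U|\le w+sw_1+(2p+2s)\mathcal G .$$
In $\mathcal D$ we have $\mathcal G\le C/\Lambda$ and $|V|\ge(15/16)^s$.

We also have $w_1\le C$ in $\mathcal D$. Indeed, the arc of the upper half-disc of radius $y$ has harmonic measure at most $C|\xi|/y$ at $\xi$. So for $y\ge1$, the part of the interval outside $[-y,y]$ has harmonic measure at most $C/y$ in $\mathcal O$, seen from any point of $\mathcal D$. Integrating this tail bound proves the claim. Altogether,
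$$\log(1+|\pi|)\le\log2+w+C(s+p/\Lambda)\quad\text{on }\overline{\mathcal D}. \tag{5.4}$$

The function $\Phi=(f_1-\chi\pi)/(1-ia\xi)^2$ is analytic on $\overline{\mathcal D}$, where $|1-ia\xi|^2\ge1+a^2|\xi|^2$. By Lemma 5.1,
$$|\Phi(\xi_0)|\ge\tfrac1{10},\qquad|\Phi|\le3(1+|\pi|)\ \text{ on the arc},\qquad|\Phi|^2\le\frac{3|f_1-\chi\pi|^2}{\chi}\ \text{ on }[-r,r].$$
Let $\mu$ be the harmonic measure of $\mathcal D$ at $\xi_0$. The arc has mass at most $C/a\le1/2$, and $\int_{\rm arc}w\,d\mu\le w(\xi_0)\le2$. On $[-r,r]$ we have $\mu\le\nu$, since $\mathcal D\subset\mathcal O$.

By subharmonicity, $\log|\Phi(\xi_0)|\le\int\log|\Phi|\,d\mu$. Jensen's inequality on $[-r,r]$ and (5.4) on the arc give
$$-\log10\le\tfrac14\log(54\epsilon^2)+C+C(s+p/\Lambda)/a .$$
This is impossible if $c_1$ and $\epsilon_0$ are small. Hence $\mathcal E_\nu\ge9\epsilon^2$ on $\mathcal R_{p,s}$.

It remains to discretize $\nu$. For fixed $V$, minimizing $\mathcal E_\nu$ over $U$ is a linear least squares problem. Its Gram matrix is positive definite, since $\nu$ has infinite support. Its data are integrals of functions jointly continuous in $\xi$ and in the parameters of $V$, which range over the compact set $[0,1]^s$. Thus the minima converge uniformly in $V$ as finitely supported measures $\nu'$ tend weakly to $\nu$. □

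We now pass from rational functions to arbitrary methods. The use of a random rotation for this purpose follows [2], [3].

**LEMMA 5.3.** *Let $\nu'$ be a finitely supported probability measure on $[-\Lambda,\Lambda]$. There is a random problem of the form (5.2) on which every method using at most $p$ products and $s$ solves (5.1) returns, with probability at least $3/4$, a vector $m$ with*
$$\|m-m_*\|_H^2\ge\tfrac12\inf_{\pi\in\mathcal R_{p,s}}\mathcal E_{\nu'}(\pi).$$

*Proof.* Write $\nu'=\sum_{i=1}^q\nu_i\delta_{\xi_i}$, and let $n=2p+2s+1$ and $D=8qn$. On $\mathbb R^q\otimes\mathbb R^D$ put
$$X_0=\operatorname{diag}(\xi_i)\otimes I,\qquad v=(\sqrt{\nu_i})_i\otimes e_1 .$$
Let $O$ be uniformly distributed among the orthogonal matrices fixing $v$, and take $X=O^TX_0O$. We condition on the random choices of the method.

A request consists of two blocks $y_1,y_2$. Each block of the answer has the form $\pi_1(X)y_1+\pi_2(X)y_2$. For a product, the $\pi_i$ are polynomials of degree at most two. A matrix (5.1) equals $A+\operatorname{diag}(\zeta_1I,\zeta_2I)$ with $\zeta_1,\zeta_2\ge1$, and the corresponding $2\times2$ determinant is
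$$(\tau+\zeta_1)\zeta_2\,(1+c'\xi^2),\qquad c'=\frac{1-\beta^2/(\tau+\zeta_1)}{\zeta_2}\in[0,1].$$
So for a solve, the $\pi_i$ have numerators of degree at most two and the common denominator $1+c'\xi^2$.

We expose $O$ gradually. For each request we first expose $Oy_1$ and $Oy_2$. Then, for each block of the answer, we expose $O^Tz$ for the already determined vector $z=\pi_1(X_0)Oy_1+\pi_2(X_0)Oy_2$. At the end we expose $Om$.

At every stage the exposed information fixes $O$ on a subspace $\mathcal W$. By invariance of Haar measure, $O$ is conditionally uniform among the orthogonal matrices with that restriction. Thus, when an image $Oy$ is exposed, the component of $y$ orthogonal to $\mathcal W$ is sent in a uniformly distributed direction of $(O\mathcal W)^\perp$. We may generate this direction by projecting a fresh standard Gaussian vector. A supply of $n$ independent Gaussian vectors suffices. Let $\mathcal Z\subset\mathbb R^D$ be the span of their $qn$ blocks.

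The space $\mathbb R^q\otimes\mathcal Z$ contains these vectors and is invariant under $X_0$. By induction, after $p'$ products and $s'$ solves,
$$O\mathcal W\subset\{(U/V)(X_0)v:\ \deg U\le2p'+2s'\}+\mathbb R^q\otimes\mathcal Z,$$
where $V$ is the product of the denominators used so far. In particular, $Om\in\theta\pi(X_0)v+\mathbb R^q\otimes\mathcal Z$ for some $\pi\in\mathcal R_{p,s}$.

Let $\Pi$ be the orthogonal projector onto $\mathcal Z^\perp$. Since $I\otimes\Pi$ commutes with $X_0$,
$$\|m-m_*\|_H^2\ge\sigma\|(I\otimes\Pi)\chi(X_0)^{1/2}O(m-m_*)\|^2=\mathcal E_{\nu'}(\pi)\,\|\Pi e_1\|^2 .$$
The mean of $1-\|\Pi e_1\|^2$ is $qn/D=1/8$. By Markov's inequality, $\|\Pi e_1\|^2\ge1/2$ with probability at least $3/4$. □

If $p/\Lambda+s\le c_1a\log(1/\epsilon)$, the last two lemmas give an error of at least $2\epsilon$ with probability at least $3/4$. Since $a\ge c\,\omega$ and $\Lambda=\sqrt{N/2}$, we arrive at our second main result.

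**THEOREM 5.4.** *There are absolute constants $c,C_0>0$ such that the following holds in each of the classes $\mathcal F$ and $\mathcal P$ whenever $\min\{N,\omega,1/\epsilon\}\ge C_0$. Suppose that a possibly randomized method uses at most $p$ products with $A$ and $s$ exact solves (5.1), and returns an $\epsilon$-solution with probability at least $1/2$ on every problem of the class. Then*
$$p+s\sqrt N\ \ge\ c\,\omega\sqrt N\log(1/\epsilon).$$

With $s=0$ this matches Theorem 4.3. The terms with $s>0$ show that the factor $\omega$ is not caused by inexactness. Even if products and exact solves each count as one operation, $c\,\omega\log(1/\epsilon)$ operations are needed. In particular, no preconditioner built from a bounded number of them gives iteration counts independent of the parameters throughout $\mathcal F$.

## 6. Application to the heat equation.

Consider (1.1) on the unit cube, with the seven-point Laplacian $\hat A$, mesh size $h\le1/3$, $T\ge h^2$ and $\gamma=0$. We may take $N=12T/h^2$. The unscaled boundary matrix $M_0$ has the entry $h^{-2}$ for each pair of adjacent interior and boundary nodes. It has a kernel, because an interior node next to an edge sees only the sum of its boundary neighbors. We restrict the control to the orthogonal complement of this kernel.

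The matrix $M_0M_0^T$ is diagonal, with nonzero entries at least $h^{-4}$. By (2.1), the unscaled sensitivity matrix $J_0=T\varphi(A)M_0$ satisfies
$$\|J_0m\|\ge\frac{Th^{-2}}{1+N}\|m\|\ge\frac{\|m\|}{13}.$$
On the other hand, $\|J_0\|\le\|\hat A^{-1}M_0\|$. The matrix $\hat A^{-1}M_0$ is nonnegative and has unit row sums. Its column sums are at most $1/(2h)$, because the discrete maximum principle gives $\hat A^{-1}\mathbf 1\le x_i(1-x_i)/2$ for each coordinate $x_i$. Hence $\|J_0\|^2\le1/(2h)$, and we may take $\kappa=85/h$.

For every $k\le12T/h^2$, Theorem 4.3 now gives an $\epsilon$-solution with at most
$$C\sqrt T\,h^{-3/2}\log(1/\epsilon)$$
products with the Laplacian. This is smaller than the estimate (1.2) by a factor of order $\sqrt k\log(1/\epsilon)$.

The fourth root appears when the only available lower bound on $H$ is the regularization parameter, so that $\sigma=\gamma$ and $\kappa=1+1/\gamma$. For $N^{-2}\le\gamma\le c$ and $\epsilon\le c$, Theorems 4.3 and 5.4 give optimal costs of order
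$$\sqrt N\,\gamma^{-1/4}\log(1/\epsilon)\ \text{ in }\mathcal F,\qquad \sqrt N\,\gamma^{-1/2}\log(1/\epsilon)\ \text{ in }\mathcal P .$$

We stress that Theorem 5.4 is a worst-case statement over operators of arbitrary dimension. It is not a lower bound for the Laplacian on the cube. Nor does it cover methods which exploit the entries of $A$ other than by solving (5.1) exactly, such as the Gauss–Seidel sweeps used in [4].

## 7. Conclusions.

We have determined, up to absolute constants and in the parameter ranges stated, the worst-case number of products with the spatial operator needed to recover a time-independent control from terminal data. Neither the number of time steps nor the accuracy of the inner solves contributes a factor. Under full observation, the product of the inner and outer iteration counts is optimal up to the threshold $\kappa\approx\min\{\sigma^{-1/2},N\}$, and a feedback transformation is optimal beyond it. The analysis assumes exact arithmetic and the constants have not been tuned, so the practical efficiency of the methods remains to be tested.
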